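# Exact Minimax Rates for the Linear Part of Additive Partially Linear Models with Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Wang, and Lin proved pointwise asymptotic normality for the linear coefficient of a partially linear model adjusted by a given, fixed-size set of independent components. We allow $q$ components, of which at most $s$ are confounders. Their positions are unknown, and the treatment regression need not be smooth or sparse in the components. We assume that the components are observed and independent with known marginals, and that the confounding effects have Sobolev smoothness $r>1/2$. We also impose moment and identification conditions, and smoothness conditions involving the remaining nonparametric covariate. For all $1\le s\le q$, we determine the minimax rate up to a constant factor whenever it is $o(1/\log n)$. When $q\ge s^2$, the rate contains the term $(s/n)^{2r/(2r+1)}$, which is sublinear in $s$ and has no logarithm. For $q$ at most polynomial in $n$, uniform root-$n$ estimation is possible if and only if $s=O(\max\{n^{1/2-1/(4r)},(n/q)^{r-1/2}\})$. When $s$ is of smaller order, our studentized estimator is asymptotically normal, uniformly over the model.

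## 1. Introduction

We study the additive partially linear model

$$Y=\beta^TX+g(Z)+f(U)+\varepsilon,\qquad g(Z)=\sum_{j=1}^q g_j(Z_j),\qquad E(\varepsilon\mid X,Z,U)=0,\tag{1}$$

from $n$ i.i.d. observations. The treatment $X$ has fixed dimension $p$, the covariate $U$ is scalar, the components $Z_1,\dots,Z_q$ are independent, and $Eg_j(Z_j)=0$. The set of *confounders* is

$$\mathcal M=\{j:\ g_j\ne0\text{ and }Z_j\text{ is not independent of }(X,U)\}.$$

We suppose that $|\mathcal M|\le s$ and that $g_j$ has smoothness $r>1/2$ for $j\in\mathcal M$. Any number of other components may affect the treatment alone or the response alone.

Zeng et al. [1] reach this structure by resolving a nuisance vector into independent components. They keep the components related to $(X,U)$ and reduce them with a SCAD penalty. Their main result, Theorem 4, is root-$n$ normality for $\beta$. It concerns one fixed distribution, and its proof treats the components related to $(X,U)$ as known and their number as a constant. We ask how large $s$ and $q$ may be for such a conclusion, and what accuracy remains possible beyond that range.

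Later work covers many high-dimensional models. Double selection [2] and double machine learning [3] estimate both nuisance regressions. For linear controls, one sparse regression suffices, and the sparsity requirements are well understood [4–7]. Rates for estimating sparse additive functions are given in [8, 9].

The closest result without a treatment model is that of Gu et al. [10]; see also Gu [11]. Their error is $n^{-1/2}$ plus the approximation error and the squared stochastic error of the outcome class. If $g$ itself has only $s$ nonzero components, inserting the additive rate of [8] gives

$$n^{-1/2}+sn^{-2r/(2r+1)}+s(\log q)/n.\tag{2}$$

Their theory permits dependent covariates, which ours does not.

For model (1), the bound (2) can be improved by a power of $n$. Put $t=\min(q,s^2)$ and $\ell=\log(e+q/s^2)$, and define

$$\rho_n=\begin{cases}\left(\dfrac sn\right)^{\frac{2r}{2r+1}}+s\left(\dfrac{\sqrt\ell}{n}\right)^{\frac{4r}{4r+1}}+\dfrac{s\ell}{n},& q\ge s^2,\\[3mm] \dfrac{\sqrt q}{n}\left[\left(\dfrac{sn}{q}\right)^{\frac1{2r+1}}+\min\left\{\left(\dfrac{s^2n}{q}\right)^{\frac1{4r+1}},\left(\dfrac{sn^2}{q}\right)^{\frac1{4r+2}}\right\}\right],& q<s^2.\end{cases}\tag{3}$$

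Under conditions (C1)–(C5) of the appendix, we prove that the minimax rate is $n^{-1/2}+\rho_n$ whenever $\rho_n\log n\to0$. We also obtain uniform asymptotic normality when $\sqrt n\rho_n\to0$.

Parts of (3) have precedents. The last two terms of its first line form the squared detection rate for sparse additive signals; see Kotekal and Gao [12]. The term $s\ell/n$ also governs sparse quadratic functionals [13]. The last expression in the second line is what series and second-order estimators [14, 15] give without selection. To our knowledge, the other expressions and the optimality of (3) for $\beta$ are new. The first term arises because components that affect only the treatment can hide the confounders among them.

Our estimator uses the second-order U-statistics of Robins et al. [15]. It screens on both response and treatment, as in [2], and thresholds quadratic statistics, as in [13, 16]. To avoid logarithmic losses, each block of coefficients is tested at a level proportional to its estimated energy per coefficient. This is a form of the weighted testing of Genovese et al. [17]. The lower bound compares two mixtures of bump functions, as in [18]. We bound their divergence one observation and one component at a time, in the manner of the cavity method.

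Section 2 presents the estimator and the theorems. Section 3 works out special cases, and Section 4 discusses limitations. The conditions and proofs are in the appendix.

## 2. An Optimal Estimator for the Parameter of Interest

The bases in [1] are orthonormal under the true marginal densities. We likewise take the marginals as known, and transform $U$ and each $Z_j$ to be uniform on $[0,1]$. Let $\psi_0=1$, $\psi_k(x)=\sqrt2\cos(\pi kx)$, and

$$|h|_r^2=\sum_{k\ge0}(1+k)^{2r}\langle h,\psi_k\rangle^2 .$$

The smoothness of $f$ is $r_0$, and that of conditional means given $U$ is $\nu$. Throughout,

$$r>\tfrac12,\qquad \nu>\tfrac12,\qquad r_0>2\nu/\omega,\qquad\text{where }\omega=\frac{2r-1}{2r+1}.\tag{4}$$

Fix $\kappa\in(1/r_0,\omega/(2\nu))$ and a sufficiently large constant $\lambda\ge1$. Choose an integer $m$ with $n/\log n\le m\le n/16$, and set

$$\eta=\max(m^{-1/2},\rho_m),\quad N=m^2\eta^2,\quad d_*=N/t,\quad L=\eta^{-1/r},\quad J=\lceil\eta^{-\kappa}\rceil .$$

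Split the data into $I_1,\dots,I_4$, each of size $m$, a part $I_5$ of size $m'=\lceil\sqrt{mn}\rceil$, and the remainder $I$. We write $P_{I'}$ for the average over a part $I'$.

### 2.1. Adjustment by a Given Set of Blocks

Let $d_0=\lceil\ell\rceil$. Divide the positive frequencies into $(0,d_0],(d_0,2d_0],(2d_0,4d_0],\dots$, ending with the interval that contains $n^2$. A *block* $b$ is a component $j$ together with one interval. It is *initial* if the interval is $(0,d_0]$. Let $\Psi_b$ be the vector of the corresponding $\psi_k(Z_j)$, and let $d_b$ be its length.

For a set $\mathcal S$ of blocks, put

$$d(\mathcal S)=\sum_{b\in\mathcal S}d_b,\qquad H(z,z')=\sum_{b\in\mathcal S}\Psi_b(z)^T\Psi_b(z').$$

By independence, $H$ is the kernel of an orthogonal projection $\Pi$. Write $\xi^\perp=\xi-\Pi\xi$. An unbiased estimator of $\Gamma(\xi,\zeta)=E\xi^\perp\zeta^\perp$ is

$$\widehat\Gamma_{I'}(\xi,\zeta)=P_{I'}(\xi\zeta)-\frac1{|I'|(|I'|-1)}\sum_{i\ne i'\in I'}\xi_iH(Z^{(i)},Z^{(i')})\zeta_{i'},$$

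where $Z^{(i)}$ is the $i$th observation of $Z$. To reduce the variance, we replace $\xi$ by

$$\check\xi=\xi-\widehat\Pi\xi,\qquad \widehat\Pi\xi=\frac{1}{m'+d(\mathcal S)}\sum_{i\in I_5}\xi_iH(Z^{(i)},Z).$$

This does not change $\Gamma$. With $D=(X^T,\psi_0(U),\dots,\psi_{J-1}(U))^T$, define

$$\widehat G=\widehat\Gamma_I(\check D,\check D^T),\qquad \widehat\alpha=\widehat G^{-1}\widehat\Gamma_I(\check D,\check Y).\tag{5}$$

The estimator $\widehat\beta$ consists of the first $p$ coordinates of $\widehat\alpha$. The inverse of a singular matrix is taken to be zero.

### 2.2. Block Selection

Introduce the square-summable random vectors

$$W=\big(X,\ \{(1+k)^{-\nu}\psi_k(U)\}_{k\ge0}\big),\qquad V=(Y,W).$$

Matrices such as $V\Psi_b^T$ carry the Hilbert–Schmidt inner product and norm. When a part of the data is divided into equal groups, leftover observations are discarded.

*Step 1 (weights).* Let $\widehat A_b=P_{I_1}(V\Psi_b^T)$ and $\ell_b=\ell+2\log_+(d_b/d_*)$. Divide $I_2$ into $\lceil8\ell_b\rceil$ equal groups. Let $Q_b$ be the median of the group means of $\langle V\Psi_b^T,\widehat A_b\rangle$; see [19] for this device. Put

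$$\widehat e_b=\Big(Q_b-2\lambda\|\widehat A_b\|\sqrt{\ell_b/m}\Big)_+,\qquad \pi_b=\begin{cases}1,&d_b\le N/q,\\ \min(1,N\widehat e_b/d_b),&d_b>N/q.\end{cases}$$

Let $\mathcal S_0=\{b:\pi_b=1\}$. If $q<s^2$, take $\mathcal S=\mathcal S_0$ and stop.

*Step 2 (pilot fit).* Using the set $\mathcal S_0$, compute

$$\widetilde\alpha=\widehat\Gamma_{I_3}(D,D^T)^{-1}\widehat\Gamma_{I_3}(D,Y),\qquad \widetilde R=Y-\widetilde\alpha^TD.$$

*Step 3 (weighted tests).* Consider each block with $d_b\le L$, $0<\pi_b<1$, and $k_b:=\lceil8\log(1/\pi_b)\rceil\le m/2$. Divide $I_4$ into $k_b$ equal groups. In each group, let $T_b$ be the average of $W_i\Psi_{bi}^T\Psi_{bi'}\widetilde R_{i'}$ over ordered pairs $i\ne i'$. Retain $b$ if

$$\|T_b\|>\lambda k_b\sqrt{d_b}/m$$

in at least half of the groups. The set $\mathcal S$ used in (5) consists of $\mathcal S_0$ and the retained blocks.

### 2.3. Asymptotic Properties

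Let $\mathcal P(q,s)$ be the class of distributions satisfying (1) and (C1)–(C5). The constants $p,r,r_0,\nu,K$ are fixed and satisfy (4). The integers $1\le s\le q$ may depend on $n$.

**Theorem 1.** *Suppose that $\rho_n\to0$, and take $m=\lfloor n/16\rfloor$. Then, uniformly over $\mathcal P(q,s)$,*

$$\|\widehat\beta-\beta\|=O_p(n^{-1/2}+\rho_n).$$

**Theorem 2.** *Suppose that $\rho_n\log n\to0$. There is a constant $c_*>0$ such that, for all large $n$,*

$$\inf_{\bar\beta}\ \sup_{P\in\mathcal P(q,s)}P\big\{\|\bar\beta-\beta\|\ge c_*(n^{-1/2}+\rho_n)\big\}\ge\frac15,$$

*where the infimum is over all estimators. The bound still holds if $f=0$ and at most $s$ of the functions $g_j$ are nonzero.*

For inference, let $\widehat w$ be the first $p$ coordinates of $\widehat G^{-1}\check D$, and put

$$\widehat\Omega=P_I\big\{\widehat w\widehat w^T(\check Y-\widehat\alpha^T\check D)^2\big\}.$$

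**Theorem 3.** *Suppose that $\sqrt n\rho_n\to0$. Choose $m$ so that $n/\log n\le m=o(n)$ and $\sqrt n\rho_m\to0$. Then, along every sequence of distributions in $\mathcal P(q,s)$,*

$$\sqrt n\,\widehat\Omega^{-1/2}(\widehat\beta-\beta)\xrightarrow{\mathscr D}N(0,I_p).$$

Such an $m$ exists because $\rho_m\le(n/m)\rho_n$. No lower bound on the size of the nonzero effects is needed.

**Corollary 4.** *Suppose that $\log q=O(\log n)$, and let*

$$s^*=\max\big\{n^{1/2-1/(4r)},\ (n/q)^{r-1/2}\big\}.$$

*An estimator that is root-$n$ consistent uniformly over $\mathcal P(q,s)$ exists if and only if $s=O(s^*)$. Theorem 3 applies whenever $s=o(s^*)$.*

*Remark 5.* Fix $q$ and the distribution, and suppose that $\operatorname{Var}(\varepsilon\mid X,Z,U)=\sigma^2$. Let $X_*$ be the residual of $X$ after projection on all additive functions of $U,Z_1,\dots,Z_q$. Then $\widehat\Omega$ in Theorem 3 converges in probability to $\sigma^2(EX_*X_*^T)^{-1}$, the usual efficient covariance for (1). This differs in general from the oracle covariance in [1], which refers to a known submodel.

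### 2.4. Tuning and Computation

The procedure uses the bound $s$, the smoothness indices, and a constant $\lambda$ determined by the fixed constants of the model. It does not use the positions of the confounders. The infinite vector $W$ enters only through the kernel $\sum_k(1+k)^{-2\nu}\psi_k(u)\psi_k(u')$. Given this kernel, the number of operations is polynomial in $n$ and $q$.

## 3. Special Cases

The comparisons in this section are analytical; we report no simulations.

### 3.1. Many Components

Take $r=1$, $q=n^2$, and $s\asymp n^x$. Table 1 compares (2) with the minimax rate.

Table 1: Orders of the estimation error for $\beta$.

| Range of $x$ | Bound (2), for sparse $g$ | Minimax rate over $\mathcal P(q,s)$ |
|---|---|---|
| $0\le x\le1/6$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/6<x\le1/4$ | $sn^{-2/3}$ | $n^{-1/2}$ |
| $1/4<x<2/5$ | $sn^{-2/3}$ | $(s/n)^{2/3}$ |
| $2/5\le x<4/5$ | $sn^{-2/3}$ | $sn^{-4/5}(\log n)^{2/5}$ |

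### 3.2. Fewer Components

The threshold $s^*$ does not depend on $q$ when $q\ge n^{1-1/(2r)}$. Below this value it increases as $q$ decreases, and it can exceed $\sqrt n$. When every component may be a confounder, so that $s=q$, we have $\rho_n\asymp\sqrt q\,n^{-2r/(2r+1)}$. Root-$n$ estimation is then possible exactly when $q=O(n^{(2r-1)/(2r+1)})$.

## 4. Some Remarks

The lower bound uses only sparse outcome regressions, while the upper bound allows dense ones. Additional components that affect only the response therefore do not change the rate.

Our conditions do not contain those of [1] in every respect. We allow unknown confounders, growing dimensions, and heteroscedastic errors. In return we require five moments, the restrictions (4), and condition (C5). We also measure smoothness in the cosine basis, which entails boundary conditions for large indices.

As in the theorems of [1], the independent components are observed. We do not treat an estimated mixing map or adaptation to $s$ and $r$. The lower bound uses a binary treatment and heteroscedastic errors, so it makes no claim about the Gaussian submodel.

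## Appendix

## A. Conditions and Proofs

### A.1. Regularity Conditions (C1)–(C5)

Let $K$ be a fixed constant, sufficiently large in terms of $p$ and $r$. We write $\|\cdot\|_k$ for the $L_k(P)$ norm.

**(C1)** $Z_1,\dots,Z_q$ are independent and uniform on $[0,1]$. The variable $U$ is uniform on $[0,1]$ and may depend on $(X,Z)$.

**(C2)** $|\mathcal M|\le s$, $|g_j|_r\le K$ for $j\in\mathcal M$, $|f|_{r_0}\le K$, and $\|\beta\|\le K$.

**(C3)** $E(|Y|^5+\|X\|^5)\le K$. Almost surely, $E(Y^2+\|X\|^2\mid Z_j)\le K$ for every $j$, and $\operatorname{Var}(\varepsilon\mid X,Z,U)\ge1/K$.

**(C4)** For all $a\in\mathbb R^p$, all $h\in L_2$, and all centered $h_j\in L_2$,

$$\Big\|a^TX+h(U)+\sum_jh_j(Z_j)\Big\|_2^2\ge(\|a\|^2+\|h\|_2^2)/K.$$

**(C5)** For every $\xi=a^TX+\sum_jh_j(Z_j)$ with $a$ and $h_j$ as above, $|E(\xi\mid U=\cdot)|_\nu\le K\|\xi\|_2$.

Condition (C4) identifies $\beta$ and $f$. Condition (C5) concerns smoothness in $u$ only. By Cauchy–Schwarz, it holds for $\nu\le1$ if the conditional density of $U$ is absolutely continuous with $E\int\{\partial_up(u\mid X,Z)\}^2du$ bounded.

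Below, $C$ denotes constants that do not depend on $n,q,s$ or $P$. The upper bounds are proved along an arbitrary sequence of distributions, which gives uniformity.

### A.2. Preliminary Lemmas

In Theorems 1 and 3 we have $\eta\to0$. The choice of $\kappa$ gives

$$J^{2\nu}\eta^\omega\to0,\qquad J\eta\to0,\qquad J^{-r_0}\le\eta^{\kappa r_0}\le\eta.\tag{A.1}$$

In both lines of (3), the first term of $\rho_m$ is $(\sqrt t/m)(sm/t)^{1/(2r+1)}$. Since $s\le t\le s^2$ and $\eta=\sqrt{td_*}/m\ge\rho_m$, we obtain

$$N\ge m\ge\eta^{-2},\qquad d_*\ge L\to\infty,\qquad \rho_m\ge\sqrt s\,m^{-2r/(2r+1)}.\tag{A.2}$$

**Lemma A.1.** *Fix $\mathcal S$ and write $d=d(\mathcal S)$. Then $\|\Pi\xi\|_k\le C\|\xi\|_k$ for $k=4,5$. If $\|\xi\|_4,\|\zeta\|_4\le1$, then*

$$E\{\widehat\Gamma_{I'}(\xi,\zeta)-\Gamma(\xi,\zeta)\}^2\le C(|I'|^{-1}+d|I'|^{-2}),\tag{A.3}$$

$$E\|\widehat\Pi\xi-\Pi\xi\|_4^4\le C\min(1,d/m')^2,\tag{A.4}$$

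$$E\{\widehat\Gamma_I(\check\xi,\check\zeta)-P_I(\xi^\perp\zeta^\perp)\}^2\le C\{n^{-1}\min(1,d/m')+dn^{-2}\}.\tag{A.5}$$

*Proof.* Let $\xi_j=E(\xi\mid Z_j)-E\xi$. Bessel's inequality gives $\sum_j\|\xi_j\|_2^2\le\|\xi\|_2^2$, and $\max_j\|\xi_j\|_\infty\le2\|\xi\|_\infty$. By Riesz–Thorin interpolation, $\sum_j\|\xi_j\|_k^k\le C\|\xi\|_k^k$.

The Marcinkiewicz theorem [20, Chapter XV] states that a bounded Fourier multiplier with uniformly bounded variation on dyadic intervals is bounded on $L_k$ for $1<k<\infty$. Its norm depends only on $k$ and these bounds. Applied to even extensions, it gives $\|\Pi\xi_j\|_k\le C\|\xi_j\|_k$. The variables $\Pi\xi_j$ are independent and centered, and their sum is $\Pi\xi$. Rosenthal's inequality [21] therefore yields

$$\|\Pi\xi\|_k^k\le C\Big(\|\Pi\xi\|_2^k+\sum_j\|\Pi\xi_j\|_k^k\Big)\le C\|\xi\|_k^k.$$

Primes will denote an independent copy. We have $|H|\le2d$ and $EH(z,Z')^2\le2d$ for every $z$. By Cauchy–Schwarz,

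$$E(\xi^2H^2\zeta'^2)\le\{E(\xi^4H^2)E(\zeta'^4H^2)\}^{1/2}\le2d\|\xi\|_4^2\|\zeta\|_4^2 .$$

Hoeffding's decomposition now gives

$$\widehat\Gamma_{I'}(\xi,\zeta)-\Gamma(\xi,\zeta)=(P_{I'}-E)(\xi^\perp\zeta^\perp-\Pi\xi\,\Pi\zeta)+\mathrm{Rem},\tag{A.6}$$

with $E\,\mathrm{Rem}^2\le Cd\|\xi\|_4^2\|\zeta\|_4^2/|I'|^2$. This proves (A.3).

The bias of $\widehat\Pi\xi$ is $-d(m'+d)^{-1}\Pi\xi$. Also, $E\{E(\xi^2H^2\mid Z')\}^2\le4d^2$ and $E(\xi^4H^4)\le8d^3$. The centered part thus has integrated fourth moment at most $C(m'^2d^2+m'd^3)/(m'+d)^4$. This proves (A.4).

Finally, condition on $I_5$ and apply (A.6) to $\check\xi$ and $\check\zeta$. Since $\check\xi^\perp=\xi^\perp$ and $\Pi\check\xi=\Pi\xi-\widehat\Pi\xi$, the bound (A.4) gives (A.5). ∎

Let $\alpha$ consist of $\beta$ and the first $J$ coefficients of $f$, and let $f_>$ be the remaining part of $f$. Put

$$R=Y-\alpha^TD=g+f_>+\varepsilon,\qquad G=\Gamma(D,D^T),\qquad B(\mathcal S)=\|E(Wg^\perp)\|.$$

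By (C2)–(C4), $\|R\|_5\le C$ and the eigenvalues of $G$ lie in $[1/K,C]$.

**Lemma A.2.** *Let $\mathcal S$ be independent of the data used for fitting. Suppose that $d(\mathcal S)=O_p(N)$ and $B(\mathcal S)=O_p(B_n)$ for a deterministic sequence $B_n$. Then $\widehat G^{-1}$ has operator norm $O_p(1)$, and*

$$\|\widehat\alpha-\alpha\|=O_p\{J^\nu(\eta+B_n)\}.$$

*The same bound holds for the pilot fit.*

*Proof.* The coordinates of $D$ have bounded fourth moments. Lemma A.1 gives $\|\widehat G-G\|=O_p(J\eta)=o_p(1)$ and

$$\|\widehat\Gamma_I(\check D,\check R)-\Gamma(D,R)\|=O_p(\sqrt J\eta).$$

Moreover,

$$\|\Gamma(D,R)\|=\|E\{D(g^\perp+f_>^\perp)\}\|\le J^\nu B(\mathcal S)+CJ^{-r_0}.$$

The result follows from $\widehat\alpha-\alpha=\widehat G^{-1}\widehat\Gamma_I(\check D,\check R)$. For the pilot fit, use (A.3) in the same way. ∎

**Lemma A.3.** *The set constructed in Section 2.2 satisfies $d(\mathcal S)=O_p(N)$ and $B(\mathcal S)=O_p(\rho_m)$.*

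*Proof.* Define

$$A_b=E(V\Psi_b^T),\quad a_b=\|A_b\|,\quad M_b=E(W\Psi_b^T),\quad\theta_b=E(\Psi_bg),\quad c_b=\|M_b\theta_b\|.$$

We have $E(\|V\|^2\mid Z_j)\le C$, and Bessel's inequality gives $\sum_ba_b^2\le C$. The variable $g+\varepsilon$ is a linear functional of $V$ with bounded norm. Hence

$$\|\theta_b\|\le Ca_b,\qquad c_b\le a_b\|\theta_b\|.$$

Furthermore, $c_b=0$ unless $b$ belongs to a confounder. For a noninitial block of a confounder, $\|\theta_b\|\le Kd_b^{-r}$. Frequencies above $n^2$ contribute at most $C\sqrt s\,n^{-2r}$ to $B(\mathcal S)$. By (A.2), therefore,

$$B(\mathcal S)\le\sum_{b\notin\mathcal S}c_b+C\rho_m.\tag{A.7}$$

*(a) Total weight.* Given $I_1$, the variance of $\langle V\Psi_b^T,\widehat A_b\rangle$ is at most $C\|\widehat A_b\|^2$. Apply Chebyshev's inequality within groups and Hoeffding's inequality across them. For large $\lambda$, the event

$$\mathcal E_b=\Big\{|Q_b-\langle A_b,\widehat A_b\rangle|\le\lambda\|\widehat A_b\|\sqrt{\ell_b/m}\Big\}$$

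has probability at least $1-e^{-\ell_b}$. On this event,

$$\widehat e_b\le1\{a_b\ge m^{-1/2}\}\,|\langle A_b,\widehat A_b\rangle|.$$

The inner product has mean $a_b^2$ and variance at most $Ca_b^2/m$. Thus $E(\widehat e_b1_{\mathcal E_b})\le Ca_b^2$. Since $qe^{-\ell}\le t$, geometric summation gives $\sum_bd_be^{-\ell_b}\le Ctd_*=CN$. The blocks with $d_b\le N/q$ have total dimension at most $2N$. Consequently,

$$E\,d(\mathcal S_0)\le E\sum_bd_b\pi_b\le CN.\tag{A.8}$$

*(b) Underestimated blocks.* Call $b$ underestimated if $\widehat e_b<a_b^2/2$. In that case one of

$$|Q_b-\langle A_b,\widehat A_b\rangle|,\qquad|\langle A_b,\widehat A_b-A_b\rangle|,\qquad2\lambda\|\widehat A_b\|\sqrt{\ell_b/m}$$

exceeds $a_b^2/6$. Each exceeds $x$ with probability at most $C(a_b^2+d_b/m)\ell_b/(mx^2)$. For the median, this follows from Markov's inequality applied to the number of deviating groups.

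Put $\delta_b=\sqrt{d_b\ell_b}/m$. As $\ell_b\le3d_b$, the probability of underestimation is at most $C\min(1,\delta_b/a_b^2)$. Hence

$$c_b\,P(b\text{ is underestimated})\le C\min\big(\delta_b,\sqrt{\delta_b}\,\|\theta_b\|\big).\tag{A.9}$$

A block outside $\mathcal S_0$ that is not underestimated has $a_b^2\le2d_b/N$. For such a block,

$$c_b\le Cd_b/N,\qquad\text{and}\qquad c_b\le Cd_b^{1/2-r}N^{-1/2}\ \text{ if it is noninitial}.\tag{A.10}$$

*(c) The case $q<s^2$.* Every omitted block has $d_b>d_*$, and so is noninitial for large $n$. Summing (A.9) and (A.10) over the confounders gives

$$B(\mathcal S)=O_p\big(sq^{-1/2}d_*^{-r}+sm^{-1/2}d_*^{1/4-r}+\rho_m\big).$$

Cauchy–Schwarz also gives $B(\mathcal S)\le C\sqrt s\,d_*^{-r}+C\rho_m$.

Substitute $d_*=m^2\eta^2/q$. The three quantities

$$sq^{-1/2}d_*^{-r},\qquad sm^{-1/2}d_*^{1/4-r},\qquad\sqrt s\,d_*^{-r}$$

are decreasing functions of $\eta$. Their fixed points are, in order, the three expressions in the second line of (3) at sample size $m$, including the factor $\sqrt q/m$. Now $\eta$ is at least the first fixed point and at least the smaller of the other two. One of the two bounds on $B(\mathcal S)$ is therefore $O_p(\rho_m)$. With (A.8), this settles the case.

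*(d) The pilot when $q\ge s^2$.* Let $d_1=(m/\sqrt\ell)^{2/(4r+1)}$. Since $\eta\ge s\sqrt{d_1\ell}/m$, we have $d_*\ge d_1$. It follows that $\ell_b\le\ell\{1+2\log_+(d_b/d_1)\}$.

In (A.9), use the first bound for initial blocks and for $d_b\le d_1$, and the second bound otherwise. The expected sum of $c_b$ over underestimated blocks is then at most

$$Cs(\ell+\sqrt{d_1\ell})/m\le C\rho_m.\tag{A.11}$$

Summing (A.10), with the split at $d_b=N^{1/(2r+1)}$, gives

$$B(\mathcal S_0)=O_p(\rho_m+sN^{-2r/(2r+1)}).$$

The inequality $\eta\ge(s/m)^{2r/(2r+1)}$ says that $s/\sqrt N\le L^{-1/2}$. Together with $N\ge\eta^{-2}$, it gives

$$\eta+sN^{-2r/(2r+1)}\le2\eta^\omega L^{-1/2}.$$

Write $\widetilde R=g+\varepsilon+\langle\Delta,W\rangle$. Lemma A.2 and (A.1) yield

$$\|\Delta\|\le J^\nu\|\widetilde\alpha-\alpha\|+KJ^{\nu-r_0}=o_p(L^{-1/2}).$$

For the rest of the proof, condition on $I_1,I_2,I_3$ and work on the event $\|\Delta\|\le L^{-1/2}$.

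*(e) The tests.* Consider a tested block with $a_b^2\le2d_b/N$. Each group statistic has mean $M_b\theta_b+M_bM_b^T\Delta$. The second term has norm at most $2\sqrt{d_b}/m$, because $d_b\le L$ and $N\ge m$.

By the conditional moment bound, the kernel of $T_b$ has second moment at most $Cd_b$. Its two first-order projections have second moments at most $Ca_b^2$. Each group has at least $m/(2k_b)$ observations, so

$$E\|T_b-M_b\theta_b\|^2\le C_1k_b^2d_b/m^2.\tag{A.12}$$

The constant $C_1$ does not depend on $\lambda$, and we take $\lambda^2\ge4C_1$.

If $c_b=0$, each group exceeds the threshold with probability at most $1/4$. The block is then retained with probability at most $e^{-k_b/8}\le\pi_b$. Blocks with $a_b^2>2d_b/N$ have total dimension at most $CN$, by Bessel's inequality. Tested blocks of confounders have total dimension at most $2sL\le2m\eta^{1-1/(2r)}\le2N$. By (A.8), $d(\mathcal S)=O_p(N)$.

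It remains to sum $c_b$ over omitted blocks that are not underestimated. By (A.10), the initial blocks contribute at most $Cs\ell/m$. Noninitial blocks with $d_b>L$ contribute at most $CsL^{1/2-r}/\sqrt N=Cs\sqrt L/m$.

For any other such block with $c_b>0$, put

$$x=a_b\sqrt{N/(2d_b)}\in(0,1],\qquad y=(L/d_b)^r\ge1,\qquad \tau=\lambda k_b\sqrt{d_b}/m .$$

Since $\pi_b\ge x^2$, we have $k_b\le1+16\log(1/x)$. If the block is tested and $c_b>2\tau$, then (A.12) and Markov's inequality give $P(b\notin\mathcal S)\le2\tau^2/c_b^2$. Hence $c_bP(b\notin\mathcal S)\le C\tau$. This last bound is trivial if $c_b\le2\tau$. It is also trivial if $k_b>m/2$, since $c_b\le C$.

We also have $c_b\le Ka_bd_b^{-r}\le Cxy\sqrt{d_b}/m$. Therefore

$$c_bP(b\notin\mathcal S)\le C\frac{\sqrt{d_b}}m\min\{xy,\,1+\log(1/x)\}\le C\frac{\sqrt{d_b}}m(1+\log y).$$

The last step follows by separating $x\le1/y$ from $x>1/y$. Summing over the dyadic sizes $d_b\le L$ and over the confounders gives at most $Cs\sqrt L/m$. Finally,

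$$s\sqrt L/m\le(s/m)^{2r/(2r+1)}\le\rho_m.$$

With (A.7) and (A.11), this proves the lemma. ∎

### A.3. Proof for Theorem 1

For a unit vector $a\in\mathbb R^p$, let $v=G^{-1}(a^T,0)^T$. Write $\xi=v^TD=v_1^TX+h(U)$. The definition of $v$ gives $E\{\psi_k(U)\xi^\perp\}=0$ for $k<J$. Thus $-h$ is the projection of $E(v_1^TX-\Pi\xi\mid U)$ on the first $J$ basis functions.

By (C5), $|h|_\nu\le C$. Hence $\xi$ is a linear functional of $W$ with bounded norm. In particular,

$$\|\xi\|_5\le C,\qquad|\Gamma(\xi,R)|\le C\{B(\mathcal S)+J^{-r_0}\}.\tag{A.13}$$

When $\widehat G$ is invertible,

$$a^T(\widehat\beta-\beta)=\widehat\Gamma_I(\check\xi,\check R)-v^T(\widehat G-G)(\widehat\alpha-\alpha).$$

Put $\eta_1=n^{-1/2}+\sqrt N/n\le2\eta$. Lemmas A.1–A.3 give

$$\|(\widehat G-G)v\|=O_p(\sqrt J\eta_1),\qquad\|\widehat\alpha-\alpha\|=O_p(J^\nu\eta).\tag{A.14}$$

Their product is $o_p(\eta_1)$ by (A.1). Consequently,

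$$a^T(\widehat\beta-\beta)=\widehat\Gamma_I(\check\xi,\check R)+o_p(\eta_1).\tag{A.15}$$

By Lemma A.1, Lemma A.3, and (A.13), the right side is $O_p(\eta)$. For $m=\lfloor n/16\rfloor$ we have $\eta\asymp n^{-1/2}+\rho_n$. ∎

### A.4. Proof for Theorem 2

One construction, in two versions, yields all terms of (3). In version (H), only the confounders affect the treatment, and they are hidden among inactive components. In version (D), they are hidden among decoys that affect the treatment equally strongly.

**Lemma A.4.** *There are constants $C_2,c_1,c_2>0$ with the following property. Let $T$ and $M$ be integers with $s\le T\le q$ and $1\le M\le n^{2/(2r+1)}$. Let $0<c\le\min(a,M^{-r})$ and $sac\log n\to0$. Assume one of the following.*

*(H) $sa^2\le1$. In this case put $\Theta=\exp\{C_2\min(na^2,n^2a^4/M)\}$.*

*(D) $Ta^2=1$, $T\le n^2$, and $nac\le\sqrt M$. In this case put $\Theta=1$.*

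*Suppose that*

$$\Theta\,\frac{s^2}{T}\,\frac{n^2a^2c^2}{M}\le c_1.\tag{A.16}$$

*Then, for large $n$, every estimator has error at least $c_2sac$ with probability at least $1/5$ under some $P\in\mathcal P(q,s)$. This $P$ has $f=0$ and at most $s$ nonzero $g_j$.*

*Proof.* Take $f=0$ and $U$ independent of everything else. We may assume $p=1$, since further coordinates of $X$ can be independent random signs with coefficient zero.

*(a) The prior.* Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$ and $|\varphi|\le1$. Take it antisymmetric about $1/2$ and nonnegative on $(0,1/2)$.

Divide $[0,1]$ into $M$ equal cells. Let $l_j$ be the cell containing $Z_j$, and let $o_j=\pm1$ indicate its left or right half. Put $\varrho_j=|\varphi(MZ_j-l_j+1)|$. The variables $l_j,o_j,\varrho_j$ are independent.

Form $s$ disjoint groups of $\lfloor T/s\rfloor$ indices in $\{1,\dots,T\}$. Independently in each group, mark no index with probability $1/2$, and otherwise mark one uniformly. Let $\sigma_j$ indicate that $j$ is marked. Draw independent uniform signs $\epsilon_{jl}$, and put $\chi_j=\epsilon_{jl_j}o_j$.

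For $j\le T$, let $\tau_j=\sigma_j$ under (H) and $\tau_j=1$ under (D). In both cases $a^2\sum_j\tau_j\le1$. Define

$$\mathfrak m=\tfrac12\sin\Big(a\sum_j\tau_j\chi_j\Big),\qquad g=c\sum_j\sigma_j\varrho_j\chi_j,\qquad\beta=-c\bar a\sum_j\sigma_j,$$

where

$$\bar a=\tfrac12E(\varrho_1)\sin a\,(\cos a)^{\sum_j\tau_j-1}\asymp a.$$

Let $X\in\{-1,1\}$ have conditional mean $\mathfrak m$, and put $\mu=\beta X+g$. If $|\mu|\le1/2$, let $Y\in\{-1,1\}$ have conditional mean $\mu$. Otherwise, let $Y$ be $\mu$ plus an independent random sign.

For each integer $k$, the $k$th derivative of $g_j$ has norm at most $C_kcM^k$, and $g_j$ vanishes near the endpoints. Interpolation gives $|g_j|_r\le CcM^r\le C$. Also $\beta\to0$ and $sc^2\log n\to0$. Since $\operatorname{Var}(X\mid Z)\ge3/4$ and $EX=0$, conditions (C1)–(C5) hold.

By Hoeffding's inequality, $P(|g|>1/4)$ is smaller than every power of $1/n$, uniformly in the parameters. Call such quantities *negligible*. At a negligible cost in total variation, we may let $Y$ always be binary with mean $\bar\mu$, the truncation of $\mu$ to $[-1/2,1/2]$.

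Let $Q_1$ be the resulting mixture law of the sample. Let $Q_0$ have the same law of the covariates and treatments, but independent random signs as responses. It is a mixture of models with $\beta=0$ and $g=0$.

*(b) Reduction to one observation.* Let $\mathcal D$ be the first $n-1$ observations. Write $\langle\cdot\rangle$ for the posterior mean given $\mathcal D$ under $Q_1$. Let $E_0$ integrate a new point $(x,y,z)$ with independent uniform coordinates.

A sign with mean $u$ has Kullback–Leibler divergence at most $u^2$ from a uniform sign. The chain rule, Jensen's inequality, and exchangeability therefore give

$$\mathrm{KL}(Q_1,Q_0)\le nE\{E(Y_n\mid\mathcal D,X_n,Z^{(n)})\}^2=nEE_0\frac{\langle(1+x\mathfrak m)\bar\mu\rangle^2}{\langle1+x\mathfrak m\rangle}.$$

With $F=(1+x\mathfrak m)\mu$, it follows that

$$\mathrm{KL}(Q_1,Q_0)\le4nEE_0\langle F\rangle^2+o(1).\tag{A.17}$$

*(c) Posterior bounds for one component.* Put $v=na^2/M$. For a uniform sign $\epsilon$ and data with conditional densities $p_\pm$,

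$$E\{E(\epsilon\mid\text{data})\}^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.\tag{A.18}$$

The right side is subadditive over independent observations.

Our one-observation density $(1+x\mathfrak m)(1+y\bar\mu)$ is at least $1/4$. Flipping $\epsilon_{jl}$ changes it by at most $Ca$, on a set of measure $1/M$. Thus, conditionally on all the other parameters,

$$E\{E(\epsilon_{jl}\mid\mathcal D)\}^2\le Cv.\tag{A.19}$$

Next condition on the parameters of all components other than $j$. We claim that

$$E\{E(\sigma_j\mid\mathcal D)\}^2\le C\Theta(s/T)^2,\qquad E\{E(\sigma_j\epsilon_{jl}\mid\mathcal D)\}^2\le C\Theta(s/T)^2v.\tag{A.20}$$

The conditional prior probability $\pi$ that $\sigma_j=1$ is at most $\min(1/2,s/T)$, and we may assume $\pi>0$. Write $\epsilon=(\epsilon_{jl})_l$. Let $\Lambda_\epsilon$ be the likelihood ratio of $(\sigma_j=1,\epsilon)$ to $\sigma_j=0$. For $w=1$ or $w=\epsilon_l$, Bayes' formula gives

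$$E\{E(\sigma_jw\mid\mathcal D)\}^2\le\frac{\pi^2}{1-\pi}E_{\epsilon,\epsilon'}\big\{ww'E_{\sigma_j=0}(\Lambda_\epsilon\Lambda_{\epsilon'})\big\},\tag{A.21}$$

where $\epsilon'$ is an independent copy. Under (H) we use (A.21) as it stands. Under (D) we use it after also conditioning on the covariates and treatments. In each case the reference law does not depend on $\epsilon$.

*Case (H).* The density $p_0$ for $\sigma_j=0$ does not involve $z_j$. For $\sigma_j=1$, the density is $p_0+\lambda_0+\chi_j\lambda_1$. Here $\lambda_0$ and $\lambda_1$ do not involve $\epsilon$, and they depend on $z_j$ only through $\varrho_j$.

Marking $j$ changes $\mathfrak m$ by $\chi_jO(a)+O(a^2)$, and changes $\beta$ by $O(ac)$ because $sa^2\le1$. Since $c\le a$, we get $|\lambda_1|\le Ca$, and $|\lambda_0|\le Ca^2$ outside a negligible set. With $u=M^{-1}\sum_l\epsilon_l\epsilon_l'$,

$$E_{\sigma_j=0}(\Lambda_\epsilon\Lambda_{\epsilon'})=(1+\gamma_0+\gamma_1u)^{n-1},$$

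where $0\le\gamma_0\le Ca^4+o(1/n)$ and $0\le\gamma_1\le Ca^2$.

By symmetry, $\epsilon_l\epsilon_l'$ may be replaced by $u$ in (A.21). All moments of $u$ are nonnegative. Thus, for $k=0,1$,

$$E\{u^k(1+\gamma_0+\gamma_1u)^{n-1}\}\le e^{n\gamma_0}E(u^ke^{n\gamma_1u})=e^{n\gamma_0}\tanh^k\!\Big(\frac{n\gamma_1}M\Big)\cosh^M\!\Big(\frac{n\gamma_1}M\Big).$$

Now $\log\cosh x\le\min(x,x^2)$ and $na^4\le\min(na^2,n^2a^4/M)$. The last display is therefore at most $C\Theta v^k$ when $C_2$ is large. This proves (A.20) under (H).

*Case (D).* Outside a negligible event determined by the covariates, each cell of component $j$ contains at most $2n/M$ observations, and no truncation occurs for either value of $\sigma_j$. This event can be absorbed in (A.20), because $T\le n^2$ and $v\ge1/T$.

Given the covariates and treatments, the signs $\epsilon_l$ are independent of one another and of $\sigma_j$. Let $\bar\epsilon_l$ be their conditional means. Given only the covariates, the $\bar\epsilon_l$ are independent. Applying (A.18) to the treatments in cell $l$ gives $E\bar\epsilon_l^{\,2}\le Cv$.

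For observation $i$ in cell $l$, marking $j$ changes the response mean from $\mu_{0i}$ to $\mu_{0i}+\delta_i$, where

$$\delta_i=c(\epsilon_lo_{ji}\varrho_{ji}-\bar aX_i).$$

Therefore

$$E_{\sigma_j=0}(\Lambda_\epsilon\Lambda_{\epsilon'})=\prod_l\Xi_l,\qquad\Xi_l=\prod_{i\text{ in cell }l}\Big(1+\frac{\delta_i\delta_i'}{1-\mu_{0i}^2}\Big)>0.$$

Let $v_0=nc^2/M\le\min(1,v)$. Then $|\Xi_l-1|\le Cv_0$. Also $\log\Xi_l\le w_l\epsilon_l\epsilon_l'+Cav_0$, where $0\le w_l\le Cv_0$ does not depend on the signs. Hence

$$E_{\epsilon,\epsilon'}\Xi_l\le1+C(v_0\bar\epsilon_l^{\,2}+v_0^2+av_0),\qquad|E_{\epsilon,\epsilon'}(\epsilon_l\epsilon_l'\Xi_l)|\le\bar\epsilon_l^{\,2}+Cv_0.$$

Multiply over the cells and average over the treatments, using independence. The expectation in (A.21) is at most $\exp\{CM(v_0v+av_0)\}$ for $w=1$, and at most $Cv$ times this for $w=\epsilon_l$. Finally,

$$Mv_0v=n^2a^2c^2/M\le1,\qquad Mav_0=nac^2\le M^{1/2-r}\le1.$$

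This proves (A.20) under (D).

*(d) Expansion in the signs.* For a set $A$ of components, write $\chi_A=\prod_{j\in A}\chi_j$, $\tau_A=\prod_{j\in A}\tau_j$, and $\epsilon_A=\prod_{j\in A}\epsilon_{jl_j}$. For $\mathfrak m$ and $F$, the subscript $A$ denotes the coefficient of $\chi_A$. Since

$$\mathfrak m=\tfrac12\operatorname{Im}\prod_{j:\tau_j=1}(\cos a+\mathrm i\chi_j\sin a),$$

we have $\mathfrak m_\emptyset=0$ and $|\mathfrak m_A|\le a^{|A|}\tau_A$. Products of the $o_j$ are orthonormal, so

$$E_0\langle F\rangle^2=\sum_AE_0\langle F_A\epsilon_A\rangle^2.$$

The choice of $\beta$ gives $F_\emptyset=xc\bar a\sum_j\sigma_j(\varrho_j/E\varrho_1-1)$. By independence of the $\varrho_j$ and (A.20), its expected contribution is at most $C\Theta c^2a^2s^2/T$.

For $A\ne\emptyset$,

$$F_A=c\sum_{j\in A}\sigma_j\varrho_j(1+x\mathfrak m)_{A\setminus j}+F_A^*,\qquad F_A^*=xc\sum_{j\notin A}\sigma_j\varrho_j\mathfrak m_{A\cup j}+\beta\mathfrak m_A.$$

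Here $|F_A^*|\le2sca^{|A|+1}\tau_A$, and no coefficient depends on the signs $\epsilon_{jl}$.

Under (D), condition on all parameters except one sign in $\epsilon_A$. Jensen's inequality and (A.19) bound the total contribution of the $F_A^*$ by

$$Cvs^2c^2a^2(1+a^2)^T\le Cvc^2s^2/T.$$

Under (H), $F_A^*$ contains the factor $\sigma_j$ for every $j\in A$, and $sa^2\le1$. We absorb it into one summand of the first sum.

What remains of $F_A$ has the form $\sum_{j\in A}\sigma_jF_{A,j}$. We may take $F_{A,j}$ free of $\sigma_j$, with $|F_{A,j}|\le3ca^{|A|-1}\tau_{A\setminus j}$. Apply Cauchy–Schwarz to the sum over $j$. Then condition on the other components and use Jensen's inequality and (A.20). The total contribution is at most

$$C\Theta\frac{s^2}{T^2}vc^2\sum_{j\le T}E\sum_{A'}(|A'|+1)a^{2|A'|}\tau_{A'}\le C\Theta vc^2\frac{s^2}T,$$

because $a^2\sum_j\tau_j\le1$.

Since $a^2\le v$, (A.17) and (A.16) now give $\mathrm{KL}(Q_1,Q_0)\le Cc_1+o(1)$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/8+o(1)$.

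Under the alternative prior, $\sum_j\sigma_j\ge s/2$ with probability at least $1/2$. On that event $|\beta|\ge2c_2sac$ for a suitable $c_2$. Let $\alpha_0$ be the maximal probability that an estimator $\bar\beta$ errs by at least $c_2sac$. Comparing the probabilities of $\{|\bar\beta|\ge c_2sac\}$ under the two mixtures gives

$$(1-\alpha_0)/2-\alpha_0\le1/8+o(1).$$

Thus $\alpha_0\ge1/5$ for large $n$. ∎

We now apply the lemma with a small constant $c_0\in(0,1)$. In each application $sac\le\rho_n$, so $sac\log n\to0$.

*The first term of (3).* Take

$$T=t,\qquad M=\lfloor(sn/t)^{2/(2r+1)}\rfloor,\qquad a=t^{-1/2},\qquad c=c_0t\sqrt M/(sn).$$

The first term equals $st^{-1/2}(sn/t)^{-2r/(2r+1)}$ and is at most one for large $n$. Hence $M\ge1$. Since $\sqrt{tM}/n\le\rho_n$, we also have $t\le n^2$. Moreover, $c\le M^{-r}$ and $nac\le\sqrt M$.

If $c\le a$, use (D). Otherwise replace both $a$ and $c$ by $\sqrt{ac}$ and use (H), for which $\Theta\le e^{C_2}$. In either case (A.16) holds, and $sac=c_0\sqrt{tM}/n$ has the required order.

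*The minimum term when $q<s^2$.* Use (H) with $T=q$ and

$$M=\Big\lfloor\min\big\{(s^2n/q)^{2/(4r+1)},\ (sn^2/q)^{1/(2r+1)}\big\}\Big\rfloor,$$

$$a=\min(s^{-1/2},M^{1/4}n^{-1/2}),\qquad c=c_0\sqrt{qM}/(sna).$$

We have $M\ge1$ because $q=t\le n^2$. The definition of $M$ gives $c\le M^{-r}$. Also $ac\le\min(1/s,\sqrt M/n)=a^2$, so $c\le a$. Again $\Theta\le e^{C_2}$, (A.16) holds, and $sac=c_0\sqrt{qM}/n$ has the required order.

*The last two terms when $q\ge s^2$.* Use (H) with $T=q$ and $a=c$. For the second term, take

$$M=\lfloor(n/\sqrt\ell)^{2/(4r+1)}\rfloor,\qquad a^2=c_0\sqrt{M\ell}/n.$$

For the third, take $M=1$ and $a^2=c_0\ell/n$. In both cases $c\le M^{-r}$. Since $s^2/q\le(e+1)e^{-\ell}$, the left side of (A.16) is at most $Cc_0^2\ell^2e^{(C_2c_0-1)\ell}$. This is below $c_1$, uniformly in $\ell\ge1$, when $c_0$ is small.

*The parametric term.* Let $X$ be an independent random sign, and let $Y\in\{-1,1\}$ have mean $\beta X$. The laws of the sample for $\beta=c_0n^{-1/2}$ and $\beta=0$ have divergence at most $c_0^2$. The two-point bound gives the order $n^{-1/2}$.

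Taking the largest of these bounds proves the theorem. ∎

### A.5. Proof for Theorem 3 and Remark 5

For large $n$ we have $\eta=m^{-1/2}$ and $N=m=o(m')$. Also $|I|/n\to1$ and $\eta_1\asymp n^{-1/2}$. Since $\kappa r_0>1$ and $m\ge n/\log n$, we have $J^{-r_0}=o(n^{-1/2})$.

Let $w$ be the first $p$ coordinates of $G^{-1}D^\perp$, so that $a^Tw=\xi^\perp$ in the notation of Section A.3. Lemma A.3, (A.5), (A.13), and (A.15) give

$$\widehat\beta-\beta=(P_I-E)(wR^\perp)+o_p(n^{-1/2}),\qquad E(wR^\perp)=o_p(n^{-1/2}).$$

Expectations here are conditional on $\mathcal S$.

By Lemma A.1 and (A.13), $w$ and $R^\perp$ have bounded fifth moments. Thus $wR^\perp$ has a bounded moment of order $5/2$. For unit $a$, its covariance $\Omega$ satisfies

$$a^T\Omega a\ge E\{(a^Tw)^2\operatorname{Var}(\varepsilon\mid X,Z,U)\}\ge v^TGv/K\ge1/C.$$

These bounds are uniform in $\mathcal S$. Lyapunov's theorem, applied conditionally, gives

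$$\sqrt n\,\Omega^{-1/2}(\widehat\beta-\beta)\xrightarrow{\mathscr D}N(0,I_p).$$

To estimate $\Omega$, note that

$$a^T(\widehat w-w)=-v^T(\widehat G-G)\widehat G^{-1}\check D+(\Pi-\widehat\Pi)\xi,$$

$$\check Y-\widehat\alpha^T\check D-R^\perp=(\alpha-\widehat\alpha)^T\check D+(\Pi-\widehat\Pi)R.$$

Lemma A.1 gives $(P_I\|\check D\|^4)^{1/4}=O_p(\sqrt J)$. By (A.1), (A.4), and (A.14), both differences tend to zero in probability in the empirical $L_4$ norm. Hölder's inequality then gives

$$\widehat\Omega=P_I\{ww^T(R^\perp)^2\}+o_p(1).$$

The summands have bounded moments of order $5/4$, so $\widehat\Omega-\Omega=o_p(1)$. This proves Theorem 3.

In the setting of Remark 5, all blocks with $d_b\le N/q$ are retained, and both $N/q$ and $J$ diverge. The residual $X_n^*$ of $X$ on the retained blocks and $\psi_0(U),\dots,\psi_{J-1}(U)$ therefore converges to $X_*$ in $L_2$. Likewise, $R^\perp\to\varepsilon$ in $L_2$. Block inversion gives $w=(EX_n^*X_n^{*T})^{-1}X_n^*$. The fifth-moment bounds upgrade the convergence of $w$ and $R^\perp$ to $L_4$. Hence $\Omega\to\sigma^2(EX_*X_*^T)^{-1}$. ∎

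### A.6. Proof for Corollary 4

Let $s_1=n^{1/2-1/(4r)}$ and $s_2=(n/q)^{r-1/2}$, and put

$$x_n(s)=s(t/n)^{r-1/2}=\min\{(s/s_1)^{2r},\ s/s_2\}.$$

Then $x_n=O(1)$ if and only if $s=O(s^*)$, and $x_n\to0$ if and only if $s=o(s^*)$.

The first term of $\sqrt n\rho_n$ is $x_n^{1/(2r+1)}$. If $q\ge s^2$, the other terms are $o(x_n^{1/(2r)})$, because $\ell=O(\log n)$. If $q<s^2$, the other term is at most $(x_n^2\sqrt{q/n})^{1/(4r+1)}$, and $q/n\le x_n^{1/(r-1/2)}$. Thus $\sqrt n\rho_n$ is at most a constant times a sum of fixed positive powers of $x_n$. Theorems 1 and 3 give the positive assertions.

Conversely, suppose that $x_n(s)\to\infty$ along a subsequence. Let $s'\le s$ be the largest integer with $x_n(s')\le\log n$. It exists because $x_n(1)\le1$. Since $x_n(k+1)\le4^rx_n(k)$, we have $x_n(s')\to\infty$. The rate at $s'$ therefore satisfies $\sqrt n\rho_n\to\infty$ and $\rho_n\log n\to0$. Theorem 2, applied to $\mathcal P(q,s')\subset\mathcal P(q,s)$, rules out uniform root-$n$ consistency. ∎
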